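# Strong negative correlation from a single round of offers

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose jobs are assigned fractionally to machines, and the edges at each machine are arranged into disjoint groups, each of total value at most one. Bansal, Srinivasan, and Svensson showed how to round such an assignment so that marginals are preserved, two edges at a machine are never positively correlated, and two edges in a group are chosen together with probability at most $1-\zeta$ times the product of their values. Their constant $\zeta=1/108$ was raised to $1/27$ by Baveja, Qu, and Srinivasan, and to $0.20249$ by Harris. We give a short, self-contained proof with $\zeta=1/4$. Each group offers at most one edge, each job accepts a uniformly random offer, and a job with no offer draws from a fixed distribution that restores its marginals.

**Keywords** Scheduling · Completion Time · Dependent Rounding · Contention Resolution

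**Mathematics Subject Classification (2020)** 68W20 · 68W25 · 90B35

## 1 Introduction

In scheduling on unrelated machines, job $j$ has a weight $w_j$ and takes time $p_{ij}$ on machine $i$. One seeks a non-preemptive schedule whose completion times $C_j$ minimize $\sum_j w_jC_j$. Skutella (2001) and Sethuraman and Squillante (1999) reached the approximation ratio $3/2$ by rounding each job independently. Bansal et al. (2021) went below $3/2$ with a rounding theorem that makes prescribed pairs of jobs avoid each other, and Li (2020) used the same theorem to obtain a better ratio. The main result of Baveja et al. (2024) is that this theorem holds with the constant $\zeta=1/27$. We give a simpler proof, which yields $\zeta=1/4$.

Our subject is the rounding theorem itself. Better scheduling ratios have since been obtained by other means (e.g., Harris, 2025; Li, 2025), and we do not claim a new one.

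### 1.1 Dependent rounding with strong negative correlation

Let $G=(U\cup V,E)$ be a simple bipartite graph with machines $U$ and jobs $V$. Write $\delta(x)$ for the set of edges at a vertex $x$. For edge values $y$, write $y(S)=\sum_{e\in S}y_e$. Given $y$ with $y(\delta(v))=1$ for every job $v$, we want to choose one edge per job, so that $e$ is chosen with probability $y_e$. Two edges $e,e'$ at a common machine should be chosen together with probability at most $y_ey_{e'}$. If they also belong to a common prescribed group, where each group has total value at most one, the bound should improve to $(1-\zeta)y_ey_{e'}$. This last requirement is called *strong negative correlation*. Two approaches to it are known.

**Random walks.** Bansal et al. (2021) obtained $\zeta=1/108$ by repeatedly shifting value along paths of four edges. Baveja et al. (2024) modified this walk and proved $\zeta=1/27$ by an induction with three invariants and many cases. The simplest earlier proof that we know of is due to Harris (2026). It analyzes a further variant of the walk with a potential function and four cases, and gives $\zeta=4/27$.

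**Contention resolution.** Inspired by Feige and Vondrák (2010), Im and Shadloo (2020) let groups compete for jobs over repeated rounds, using Poisson numbers of tickets. In place of $1-\zeta$ they obtain the factor $(\exp(y_e)+\exp(y_{e'}))/(1+\exp(1))$. Later schemes use correlated exponential variables (Harris, 2025) or Dirichlet variables (Harris et al., 2026). For small values these factors are better than $3/4$. However, they tend to $1$ as $(y_e,y_{e'})\to(1,0)$, so they do not give a constant $\zeta$. By mixing his walk with the Dirichlet scheme, Harris (2026) obtained $1-\zeta=0.79751$, the best earlier constant that we know of. He also proves non-positive correlation for certain larger sets of edges; we consider only pairs.

We show that contention resolution does give a constant $\zeta$, and that one round is enough.

## 2 Algorithm

We state the theorem and then describe the two phases of the algorithm, recording their basic properties as we go. Section 2.1 says which ingredients come from earlier work.

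**Theorem 1** *Let $\zeta=1/4$. Let $G=(U\cup V,E)$ be a simple bipartite graph, and let $y\in[0,1]^E$ satisfy $y(\delta(v))=1$ for every $v\in V$. Suppose that each $u\in U$ comes with disjoint sets $E_u^{(1)},\dots,E_u^{(\kappa_u)}\subseteq\delta(u)$, called groups, with $y(E_u^{(\ell)})\le1$ for all $\ell$. A randomized polynomial-time algorithm finds $E^*\subseteq E$ such that:*

*(a) $E^*$ always contains exactly one edge of $\delta(v)$, for each $v\in V$;*

*(b) $\Pr[e\in E^*]=y_e$ for each $e\in E$;*

*(c) for each $w\in U$ and distinct $e,e'\in\delta(w)$,*

$$
\Pr[e,e'\in E^*]\le\begin{cases}(1-\zeta)\,y_ey_{e'}&\text{if $e$ and $e'$ lie in the same group,}\\ y_ey_{e'}&\text{otherwise.}\end{cases}
$$

Since $1/4>1/27$, this contains Theorem 1 of Baveja et al. (2024).

**Conventions.** Delete the edges of value $0$. An edge of value $1$ is then alone at its job and shares no group with another edge. We put it in $E^*$ and remove it together with its job; for pairs involving it, (c) follows from (b). We may thus assume that $0<y_e<1$ for all $e$. Each edge that lies in no group is made a group by itself.

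**Phase 1 (Making offers).** Independently, each group *offers* at most one of its edges, choosing $e$ with probability $y_e$. This is possible because the group has total value at most one.

Let $B_e$ be the indicator that $e$ is offered. For an edge $e$ at job $v$, let $N_e=\sum_{f\in\delta(v)\setminus\{e\}}B_f$ be the number of competing offers. The edges at $v$ lead to different machines, so their indicators are independent. In particular, $B_e$ and $N_e$ are independent. Define the numbers

$$
h_e=\mathbb E\Big[\frac1{1+N_e}\Big],\qquad \pi_v=\prod_{f\in\delta(v)}(1-y_f),\qquad q_e=\frac{y_e(1-h_e)}{\pi_v}.
$$

Here $\pi_v>0$ is the probability that $v$ receives no offer.

**Observation 2.1.** For each job $v$, the numbers $(q_e)_{e\in\delta(v)}$ form a probability distribution.

*Proof* They are non-negative because $h_e\le1$. The sum $\sum_{e\in\delta(v)}B_e/(1+N_e)$ equals $1$ if $v$ receives an offer and $0$ otherwise. Taking expectations gives $\sum_{e\in\delta(v)}y_eh_e=1-\pi_v$. As $y(\delta(v))=1$, it follows that $\sum_{e\in\delta(v)}y_e(1-h_e)=\pi_v$. □

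**Phase 2 (Choosing an edge).** Independently, each job $v$ chooses one edge for $E^*$. If $v$ has received offers, it chooses one of them uniformly at random. Otherwise it chooses $e\in\delta(v)$ with probability $q_e$.

Given the outcome of Phase 1, edge $e$ is therefore chosen with probability $\varphi_e(B_e,N_e)$, where

$$
\varphi_e(1,n)=\frac1{1+n},\qquad \varphi_e(0,n)=q_e\cdot\mathbf 1[n=0].
$$

Both functions are non-increasing in $n$. For $b\in\{0,1\}$, put

$$
g_e(b)=\mathbb E[\varphi_e(b,N_e)]=\Pr[e\in E^*\mid B_e=b].
$$

**Observation 2.2.** For each edge $e$, we have $\mathbb E[g_e(B_e)]=\Pr[e\in E^*]=y_e$.

*Proof* Let $v$ be the job of $e$. The edge is chosen as an offer with probability $y_eh_e$. It is chosen in the absence of offers with probability $\pi_vq_e=y_e(1-h_e)$. □

The next observation is the source of the constant: being offered raises the chance that an edge is chosen by at least one half, whatever its value.

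**Observation 2.3.** For each edge $e$, we have $g_e(1)-g_e(0)\ge1/2$.

*Proof* Every integer $n\ge0$ satisfies $1/(1+n)\ge1-n/2$, and $\mathbb E[N_e]=1-y_e$. Hence $g_e(1)=h_e\ge(1+y_e)/2$. Observation 2.2 says that $y_eg_e(1)+(1-y_e)g_e(0)=y_e$, so

$$
(1-y_e)\big(g_e(1)-g_e(0)\big)=g_e(1)-y_e\ge\frac{1-y_e}{2}.
$$

Divide by $1-y_e>0$. □

### 2.1 Main changes from Im and Shadloo (2020)

Phase 1 is the step in which a group "recommends" a job in the algorithm of Im and Shadloo (2020). There, a recommendation is converted into a random number of tickets, possibly zero. Each job takes a uniformly random ticket, and jobs without tickets go on to another round. Im and Shadloo also discuss resolving the claims directly with the scheme of Feige and Vondrák (2010). They remark that the marginals could be repaired, but that this scheme comes with no correlation guarantees.

We dispense with the tickets and replace all later rounds by the distribution $q$. Under $q$, an edge is weighted by the probability that it is offered and *rejected*. An edge of value close to one is rarely rejected, so it does not dominate $q$. This is why the bound does not deteriorate for such edges.

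In the analysis, we condition on the common machine and use monotonicity to decouple the other machines. This step follows Harris (2025), and Im and Shadloo make a similar reduction. Lemma 3.1 below is a special case of standard facts on negative association (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). We include its proof so that nothing is used as a black box.

## 3 Analysis

The distribution of $N_e$ is given by the coefficients of the polynomial $\prod_{f\in\delta(v)\setminus\{e\}}(1-y_f+y_ft)$, where $v$ is the job of $e$. So all the $q_e$ can be computed exactly in polynomial time. After that, the algorithm makes one random choice per group and one per job. Property (a) holds by construction, and property (b) is Observation 2.2.

For (c), note that any function $F$ on $\{0,1\}$ satisfies $F(a)=F(0)+(F(1)-F(0))a$. Thus, for $\{0,1\}$-valued random variables $A,A'$ and any functions $F,F'$,

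$$
\mathbb E[F(A)F'(A')]=\mathbb E[F(A)]\,\mathbb E[F'(A')]+\big(F(1)-F(0)\big)\big(F'(1)-F'(0)\big)\operatorname{Cov}(A,A'). \tag{1}
$$

We also need the following lemma, proved in Section 4.

**Lemma 3.1** *Let $(A_1,A_1'),\dots,(A_k,A_k')$ be mutually independent pairs of $\{0,1\}$-valued random variables, with $\operatorname{Cov}(A_i,A_i')\le0$ for each $i$. Put $N=\sum_iA_i$ and $N'=\sum_iA_i'$. Then all non-increasing functions $F,F'$ satisfy*

$$
\mathbb E[F(N)F'(N')]\le\mathbb E[F(N)]\,\mathbb E[F'(N')].
$$

**Proof of (c).** For distinct edges $f,f'$, Phase 1 gives

$$
\operatorname{Cov}(B_f,B_{f'})=\begin{cases}-y_fy_{f'}&\text{if $f$ and $f'$ lie in the same group,}\\0&\text{otherwise.}\end{cases} \tag{2}
$$

Fix $e=\{w,v\}$ and $e'=\{w,v'\}$ with $v\ne v'$. For each machine $u$, consider the pair $(B_{\{u,v\}},B_{\{u,v'\}})$, where the indicator of a missing edge is $0$. These pairs are mutually independent, and by (2) each has non-positive covariance. The pair at $w$ is $(B_e,B_{e'})$, and the remaining pairs sum to $(N_e,N_{e'})$. Therefore

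$$
\begin{aligned}
\Pr[e,e'\in E^*]&=\mathbb E\big[\varphi_e(B_e,N_e)\,\varphi_{e'}(B_{e'},N_{e'})\big]\\
&\le\mathbb E\big[g_e(B_e)\,g_{e'}(B_{e'})\big]\\
&=y_ey_{e'}+\big(g_e(1)-g_e(0)\big)\big(g_{e'}(1)-g_{e'}(0)\big)\operatorname{Cov}(B_e,B_{e'})\\
&\le y_ey_{e'}+\tfrac14\operatorname{Cov}(B_e,B_{e'}).
\end{aligned}
$$

The first line holds because $v$ and $v'$ choose independently in Phase 2. For the second, condition on $(B_e,B_{e'})$ and apply Lemma 3.1 to the pairs at the machines $u\ne w$. The third line is (1) together with Observation 2.2. The fourth uses Observation 2.3 and $\operatorname{Cov}(B_e,B_{e'})\le0$. Substituting (2) gives both cases of (c). □

## 4 Induction

We prove Lemma 3.1 by induction on $k$, which completes the proof of Theorem 1.

**Base case.** If $k=0$, then $N=N'=0$ and equality holds.

**Inductive step.** Let $M=N-A_k$ and $M'=N'-A_k'$. Define $H(a)=\mathbb E[F(M+a)]$ and $H'(a)=\mathbb E[F'(M'+a)]$, both of which are non-increasing. Condition on $(A_k,A_k')=(a,a')$, and apply the inductive hypothesis to the functions $F(\cdot+a)$ and $F'(\cdot+a')$. Averaging over $(a,a')$ gives the first inequality in

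$$
\mathbb E[F(N)F'(N')]\le\mathbb E[H(A_k)H'(A_k')]\le\mathbb E[H(A_k)]\,\mathbb E[H'(A_k')]=\mathbb E[F(N)]\,\mathbb E[F'(N')].
$$

The second inequality follows from (1), since $H(1)-H(0)$, $H'(1)-H'(0)$ and $\operatorname{Cov}(A_k,A_k')$ are all non-positive. □

## 5 Conclusion

A single round of offers gives strong negative correlation with $\zeta=1/4$. This constant is tight for our algorithm. To see this, take two jobs, each with value $1/2$ on a shared machine and value $1/2$ on a machine of its own, and group the two edges at the shared machine. Both edges have $g(1)=3/4$ and $g(0)=1/4$, and they are chosen together with probability $3/16=\frac34\cdot\frac12\cdot\frac12$.

The question of Singh, recorded by Baveja et al. (2024), asks for the largest $\zeta$ that any algorithm can attain, and we leave it open. Harris (2026) shows that $\zeta\le39/80$ if one also requires non-positive correlation between all edges at distance at least three in the line graph.

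## References

Nikhil Bansal, Aravind Srinivasan, and Ola Svensson. Lift-and-round to improve weighted completion time on unrelated machines. *SIAM J. Comput.*, 50(3):STOC16-138–STOC16-159, 2021.

Alok Baveja, Xiaoran Qu, and Aravind Srinivasan. Approximating weighted completion time via stronger negative correlation. *J. Scheduling*, 27(4):319–328, 2024.

Devdatt Dubhashi and Desh Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 13(2):99–124, 1998.

Uriel Feige and Jan Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 6:247–290, 2010.

David G. Harris. Dependent rounding with strong negative-correlation, and scheduling on unrelated machines to minimize completion time. *ACM Trans. Algorithms*, 22:13:1–13:24, 2025.

David G. Harris. A note on rounding fractional matchings with constant-factor strong negative correlation. arXiv:2606.07820, 2026.

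David G. Harris, George Z. Li, Nitya Raju, and Renata Valieva. The Dirichlet mechanism for rounding with strong negative correlation, with applications. In *ICALP*, pages 107:1–107:21, 2026.

Sungjin Im and Maryam Shadloo. Weighted completion time minimization for unrelated machines via iterative fair contention resolution. In *SODA*, pages 2790–2809, 2020.

Kumar Joag-Dev and Frank Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11(1):286–295, 1983.

Shi Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *SIAM J. Comput.*, 49(4), 2020.

Shi Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. In *SODA*, 2025.

Jay Sethuraman and Mark S. Squillante. Optimal scheduling of multiclass parallel machines. In *SODA*, pages 963–964, 1999.

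Martin Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *J. ACM*, 48(2):206–242, 2001.
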